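# Limits of Dijkstra-like Algorithms for Shortest Multidimensional Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shortest multidimensional path problem, each edge of a directed graph has d costs, and a path is evaluated by the p-norm of its cost vector. The guarantee O(min{p, log d}) was once stated for a variant of Dijkstra's algorithm, and later refuted. We show that the whole approach fails. We consider all deterministic algorithms that commit to at most W paths (labels) at each node before seeing the edges that leave it. For W = 1, and also for deterministic adaptive priority algorithms, the best approximation ratio is exactly d^{1−1/p}, which is obtained by adding up the costs. For every W, the ratio is Ω((d/log(dW))^{(1−1/p)/3}). Hence, for each fixed p > 1, a constant ratio requires 2^{Ω(d)} labels. These bounds need no complexity assumption and use acyclic graphs of size exponential in d. For fixed W and p > 1, we also obtain polynomial lower bounds on graphs of polynomial size. Conversely, 2^{O(d log d)} labels give a constant ratio on acyclic graphs of any size.

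**1998 ACM Subject Classification** F.2.2, G.2.2

**Keywords and phrases** multidimensional shortest paths, label-setting algorithms, priority algorithms, lower bounds

## 1 Introduction

Dijkstra's algorithm remembers one path per node, and it picks this path without knowing how it will be continued. With a single cost function, nothing is lost in this way. We ask how much is lost when each edge has d costs.

In the *shortest multidimensional path* (SMP) problem, the goal is to connect two given nodes by a path whose cost vector has minimum p-norm. Bilò, Caragiannis, Fanelli, Flammini, and Monaco [4] studied SMP with participatory budgeting in mind, where each of many citizens supplies a cost function. They sought deterministic algorithms of textbook simplicity. They proposed a variant of Dijkstra's algorithm that compares paths by their p-norm, stated an O(min{p, log d}) guarantee for it, and built their Steiner tree and arborescence algorithms on it. Makarychev, Ovsiankin, and Tani [15] later showed that this guarantee is incorrect.

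Their counterexample concerns one rule for comparing paths. One could hope to recover the guarantee with a better rule, or by keeping many paths per node, as is common in multi-criteria route planning [3, 16]. We show that neither helps unless the number of paths is nearly exponential in d.

We call a deterministic algorithm a *W-label algorithm* if it settles nodes one at a time and commits to at most W paths to a node before seeing the edges that leave it. The order of the nodes, the choice of the paths, and the running time are unrestricted. Our results are the following.

- **One label.** The best ratio of a 1-label algorithm is exactly d^{1−1/p}. Thus no rule beats running Dijkstra's algorithm on the sum of the costs. The same holds for deterministic adaptive priority algorithms, a standard model of greedy algorithms (Theorem 12).
- **Many labels.** Every W-label algorithm has ratio Ω((d/log(dW))^{(1−1/p)/3}). This is our main result (Theorem 15). For p ≥ 2, the guarantee stated in [4] therefore requires 2^{Ω(d/min{p, log d}³)} labels.
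- **Small graphs.** The two bounds above use graphs with 2^{O(d)} nodes. For one label, a bound of Ω((d/log d)^{1−1/p}) holds with O(d³) nodes. For W ≤ √d labels, a bound of d^{(1−1/p)/2}/(2W) holds with d^{O(W²)} nodes (Theorem 13).

On the positive side, (d/ε)^{O(d)} labels give ratio 1 + ε on acyclic graphs, whatever their size (Theorem 18). So, for fixed p > 1, the number of labels needed for a constant ratio on acyclic graphs lies between 2^{Ω(d)} and 2^{O(d log d)}. We do not know whether the exponent 1/3 above is optimal. Our lower bounds do not cover randomized algorithms or algorithms that make several passes over the graph.

The main construction contrasts two kinds of motion on a high-dimensional torus. A path that keeps its direction travels all the way around, and spreads its cost evenly. An adversary deletes the edges that would carry some label noticeably farther from its starting point. The labels then stay near their starting points and pay repeatedly in the same few dimensions. However, W labels rule out only a tiny fraction of all directions, so many straight paths survive.

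**Related work.** The closest result is that of Makarychev et al. [15], who prove that the algorithm of [4] has ratio Ω(n^{1−1/p}) on n-node graphs. They also note the upper bound d^{1−1/p}. We are not aware of earlier lower bounds on the ratio of arbitrary label-setting rules for SMP.

Algorithms that optimize over the whole graph can do much better than Theorem 13 allows. Li, Xu, and Zhang [14] obtain ratio O(log n log d) for p = ∞, and Makarychev et al. [15] obtain O(p log^{1−1/p} n) for integer p, both in quasi-polynomial time. Bamas, Li, and Rohwedder [2] obtain n^ε in polynomial time for p = ∞ and polynomially many costs. Carlson, Makarychev, and Mosenzon [7, 8] show, under a complexity assumption, that the quasi-polynomial guarantees are nearly optimal, and they treat non-integral p. Their hardness factors are polylogarithmic. The classical approximation schemes for constant d [17, 18] store a number of paths per node that grows with n.

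Priority algorithms are due to Borodin, Nielsen, and Rackoff [6]. Davis and Impagliazzo [9] adapted them to graph problems, including single-cost shortest paths, and we use their style of adversary argument. Alekhnovich et al. [1] study related models that keep many partial solutions.

The contrast between straight and diffusive motion is familiar from lifted Markov chains [10], and layered graphs made of straight lines appear in Hesse's lower bound for shortcuts [12]. The analysis of our upper bound follows Blackwell's approachability argument [5].

**Roadmap.** Section 2 collects elementary tools. Section 3 defines the algorithms and a property that defeats them. Sections 4 and 5 apply it to few and to many labels, respectively. Section 6 contains the upper bound.

## 2 Mathematical Background

Throughout, d ≥ 2, p ∈ [1, ∞], and 1/∞ = 0. We write [d] = {1, …, d}, **1** for the all-ones vector, **1**_T for the indicator vector of T, and x⁺ for the coordinatewise positive part of x. Inequalities between vectors are coordinatewise.

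▶ **Property 1.** For x ∈ ℝ₊^d and nonempty J ⊆ [d], we have |J|^{1/p−1} Σ_{j∈J} x_j ≤ ‖x‖_p ≤ ‖x‖₁.

▶ **Proposition 2** (Hoeffding [13]). Let y ∈ ℝ^m and τ > 0, and let σ be uniform in {−1, 1}^m. Then Pr[⟨y, σ⟩ > τ‖y‖₂] ≤ exp(−τ²/2).

▶ **Lemma 3.** Let τ > 0 and R_i = τi + √(mi). If y ∈ ℝ^m and σ ∈ {−1, 1}^m satisfy ‖y‖₂ ≤ R_i and ⟨y, σ⟩ ≤ τ‖y‖₂, then ‖y + σ‖₂ ≤ R_{i+1}.

**Proof.** We have

‖y + σ‖₂² ≤ R_i² + 2τR_i + m = τ²(i² + 2i) + 2τ(i+1)√(mi) + m(i+1) ≤ R_{i+1}². ◀

In a *tournament*, exactly one element of each pair beats the other. The next fact is classical (see [11]).

▶ **Lemma 4.** Every tournament on a set C has a subset S of size at most log₂(|C| + 1) such that each element of C ∖ S beats some element of S.

**Proof.** If C is nonempty, some element beats at most (|C| − 1)/2 others. Put it in S and recurse on the elements that it beats. ◀

## 3 Problem Statement and the Trap Property

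An instance of SMP is a directed graph with a cost vector c_e ∈ ℝ₊^d on each edge, together with nodes s and t such that an (s,t)-path exists. The *load* of a path P is ℓ(P) = Σ_{e∈P} c_e, and its *cost* is ‖ℓ(P)‖_p. We write P∘e for P extended by the edge e.

For given d and p, the *ratio* of an algorithm is the supremum, over all instances, of the cost of its path divided by the minimum cost of an (s,t)-path. Returning no path counts as infinite cost. The nodes of an acyclic instance are numbered in topological order. Every algorithm knows the node set, s, t, d, and p from the start.

▶ **Definition 5.** A *W-label algorithm* is a deterministic algorithm that repeats the following step. It picks an unsettled node v and a set L(v) of at most W candidates of v. Then v becomes *settled*, and the algorithm is shown the edges leaving v, with their costs.

The only *candidate* of s is the empty path. The candidates of v ≠ s are the paths P∘(u,v) such that u is settled, P ∈ L(u), and (u,v) is an edge. The output, if any, is a member of L(t).

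Algorithm 2 of [4] is a 1-label algorithm. On acyclic graphs, the definition covers every deterministic rule that selects at most W labels for v using only the part of the graph that precedes v. The rule may use dominance tests, rounding, or arbitrary scores.

▶ **Definition 6.** An *(adaptive) priority algorithm* is a deterministic algorithm that works in rounds. In each round, it chooses a total order on all conceivable edges with costs, depending on the earlier rounds. It receives the first edge of the instance, in this order, that it has not yet received, and irrevocably accepts or rejects it. At most one accepted edge may enter each node. The output is the (s,t)-path formed by accepted edges, if there is one.

To defeat these algorithms, we fix an acyclic instance G, called the *host*, in which no edge enters s or leaves t. Let ℬ be a family of paths of G that start at s, including the empty path. A *W-assignment* gives each node v a set L(v) of at most W paths of ℬ that end at v. Given such an assignment, an edge (u,v) is *safe* if P∘(u,v) ∈ ℬ for every P ∈ L(u).

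▶ **Definition 7.** The family ℬ is a *(W, α)-trap* if there is a number B > 0 such that

1. every (s,t)-path in ℬ has cost at least αB, and
2. for every W-assignment, G has an (s,t)-path of cost at most B all of whose edges are safe.

▶ **Lemma 8.** If G has a (W, α)-trap, then every W-label algorithm has ratio at least α on some subgraph of G.

**Proof.** Run the algorithm on the node set of G. When it settles a node v, show it exactly those edges of G leaving v that are safe for L(v). By induction, every label belongs to ℬ.

When the algorithm stops, put L(v) = ∅ for each unsettled v, and let G′ consist of all safe edges. By condition 2, G′ is an instance with optimum at most B. All our answers agree with G′ and the algorithm is deterministic, so the run we described is its run on G′. Its output lies in ℬ or does not exist. By condition 1, its cost is at least αB. ◀

A priority algorithm may accept an edge before it has a path to the tail of that edge. Making copies of the nodes removes this advantage.

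▶ **Lemma 9.** If an n-node host G has a (1, α)-trap, then every priority algorithm has ratio at least α on some instance with at most n² nodes.

**Proof.** Make n copies of each node other than s and t, and one copy each of s and t. For each edge (u,v), join every copy of u to every copy of v at the same cost. These edges form the initial *pool*.

In each round, we remove from the pool its first edge in the algorithm's order and present it. We may also delete edges from the pool. We stop when the pool is empty, and the instance consists of the presented edges. In each round, all edges of this instance that have not yet been received lie in the pool. Hence this process is the run of the algorithm on the instance.

To *kill* a copy means to delete all pool edges that enter it. Each node will be settled at most once, and then receives a set L(v) and a *representative* copy. Initially, s is settled and represents itself, L(s) consists of the empty path, and the unsafe edges leaving s are deleted. When the algorithm accepts an edge (û, v̂) between copies of u and v, we act as follows.

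- If û is a representative, set L(v) = {P∘(u,v) : P ∈ L(u)}. Otherwise, set L(v) = ∅ and kill û.
- Settle v with representative v̂, and kill all other copies of v.
- Delete the pool edges leaving v̂ that are copies of edges unsafe for L(v).

After this, no further edge into a copy of v can be accepted. So each node is indeed settled at most once, and at most n − 1 edges are accepted. A representative is never killed, and a killed copy never becomes a representative. An accepted edge whose tail is already a representative is safe, so all labels lie in ℬ.

Suppose that the accepted edges contain an (s,t)-path. All its nodes are representatives. The tail of each of its edges was already a representative when the edge was accepted, since it would otherwise have been killed. Hence the path is a copy of the member of L(t), and it costs at least αB.

Finally, consider a node v that is never settled. Its copies are killed only as tails of accepted edges, so one of them survives. This includes t, which has no outgoing edge. Take a surviving copy as the representative of v, and put L(v) = ∅. No copy of a safe edge between two representatives was ever deleted. By condition 2, the instance therefore has an (s,t)-path of cost at most B. ◀

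## 4 Algorithms with Few Labels

Our first host forces each label to pay in one dimension at every step. Fix K ≥ 1, W ≤ d, and a family 𝒬 of subsets of [d], each of size at least W. Besides s and t, the host has

- a *track node* (i,T) for each i ∈ [K] and each W-element set T ⊆ [d], and
- a *switch* [i,Q] for each i ∈ [K−1] and Q ∈ 𝒬.

There are edges s → (1,T) and (K,T) → t for all T. Whenever T ⊆ Q, there are edges (i,T) → [i,Q] and [i,Q] → (i+1,T). An edge entering (i,T) has cost **1**_T, and all other edges have cost zero.

Let ℬ consist of the empty path and all paths from s for which the sets T of the visited track nodes have a common element.

A *selection* chooses a W-element set f_i(Q) ⊆ Q for every switch [i,Q]. A *chain of length k* for this selection is a sequence of pairwise disjoint W-element sets T₁, …, T_k such that, for each i < k, some Q ∈ 𝒬 satisfies T_i ⊆ Q and f_i(Q) = T_{i+1}.

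▶ **Lemma 10.** If every selection has a chain of length K, then ℬ is a (W, K/(KW)^{1/p})-trap.

**Proof.** Set B = (KW)^{1/p}. An (s,t)-path in ℬ has load K in some dimension, which gives condition 1.

Fix a W-assignment. All edges leaving s or a track node are safe. At a switch [i,Q], pick for each label an element common to its track sets. This element lies in Q, because the last track set of the label does. Extend the picked elements to a W-element set f_i(Q) ⊆ Q. Then the edge from [i,Q] to (i+1, f_i(Q)) is safe.

A chain of length K for this selection thus gives an (s,t)-path of safe edges. Its load has KW entries equal to 1 and all others equal to 0, so its cost is B. ◀

▶ **Lemma 11.** Every selection has a chain of length K in each of the following cases:

(a) 𝒬 contains all sets of size at least W, and d ≥ KW;

(b) W = 1, 𝒬 contains all pairs, and d ≥ K log₂(d+1);

(c) 𝒬 contains all sets of size W(W+1), and d ≥ K²W².

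**Proof.** (a) Start from Q_{K−1} = [d]. For i = K−1, …, 1, put T_{i+1} = f_i(Q_i) and Q_{i−1} = Q_i ∖ T_{i+1}. Each Q_i has at least d − (K−1)W ≥ W elements. Let T₁ be any W-element subset of Q₀. The sets T_i are disjoint, and T_i ⊆ Q_{i−1} ⊆ Q_i for i < K.

(b) Each f_i defines a tournament, in which the selected element of a pair beats the other. Put C₁ = [d]. For i = 1, …, K−1, let S_i be given by Lemma 4 for the tournament f_i on C_i, and put C_{i+1} = C_i ∖ S_i. By the assumption on d, the set C_K contains some element a_K. Given a_{i+1} ∈ C_{i+1}, choose a_i ∈ S_i beaten by a_{i+1} under f_i. The sets S₁, …, S_{K−1}, C_K are disjoint, so {a₁}, …, {a_K} is a chain.

(c) We show by induction on k ≤ K that every set H ⊆ [d] with |H| ≥ k²W² contains a chain of length k. This is clear for k = 1.

Let |H| ≥ (k+1)²W². Removing up to W chains of length k removes at most kW² elements, and leaves at least k²W². Hence H contains W + 1 chains of length k on disjoint sets of elements. Let Q be the union of their last sets. The set f_k(Q) has only W elements, so it is disjoint from one of the chains. Appending it to that chain gives a chain of length k + 1 in H. ◀

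Together with Section 3, these lemmas determine the power of a single label.

▶ **Theorem 12.** For W ≤ d, every W-label algorithm has ratio at least ⌊d/W⌋/d^{1/p}, even on acyclic graphs with 2^{O(d)} nodes. The best ratio of a 1-label algorithm, and that of a priority algorithm, is exactly d^{1−1/p}.

**Proof.** For the lower bounds, use Lemma 11(a) with K = ⌊d/W⌋, and Lemmas 8–10.

For the upper bound, run Dijkstra's algorithm with weights ‖c_e‖₁. This is a 1-label algorithm. It is also a priority algorithm: rank first the edges from reached to unreached nodes, in order of tentative distance, and accept only such edges. If it returns P and P\* is optimal, Property 1 gives

‖ℓ(P)‖_p ≤ ‖ℓ(P)‖₁ ≤ ‖ℓ(P\*)‖₁ ≤ d^{1−1/p}‖ℓ(P\*)‖_p. ◀

▶ **Theorem 13.** Every 1-label algorithm has ratio at least ⌊d/log₂(d+1)⌋^{1−1/p} on acyclic graphs with O(d³) nodes. The same holds for priority algorithms with O(d⁶) nodes. For W ≤ √d, every W-label algorithm has ratio at least d^{(1−1/p)/2}/(2W) on acyclic graphs with d^{O(W²)} nodes.

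**Proof.** Let 𝒬 consist exactly of the sets named in Lemma 11(b) or 11(c). Take K = ⌊d/log₂(d+1)⌋ or K = ⌊√d/W⌋ ≥ √d/(2W), respectively. The host has at most 2 + K(d^W + |𝒬|) nodes. Now apply Lemmas 8–10. ◀

## 5 Algorithms with Many Labels

The previous host is harmless once an algorithm can keep a label for each dimension. To handle larger W, we confine each label to a large set of dimensions, and only on average.

Fix integers W ≥ 1 and K ≥ 3, and set

b = 9K,  N = Kb = 9K²,  τ = √(2 ln(2WN)),  m = ⌈9K²τ²⌉.

Split the cycle ℤ_N into K *arcs* of b consecutive points. The dimensions are the mK pairs (j, A), where j ∈ [m] and A is an arc.

Besides s and t, the host has a node (i,z) for each 0 ≤ i ≤ N and z ∈ ℤ_N^m. Zero-cost edges lead from s to every (0,z), and from every (N,z) to t. For each i < N, each z, and each *direction* σ ∈ {−1,1}^m, there is an edge

(i, z) → (i+1, z + σ).

It has cost 1 in the m dimensions (j, A) with z_j ∈ A, and cost 0 in the others.

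The *displacement* y(P) of a path P from s to layer i is the sum of its i directions, computed in ℤ^m. Let ℬ consist of the paths from s for which every prefix P that ends in a layer i satisfies

‖y(P)‖₂ ≤ R_i = τi + √(mi).

▶ **Lemma 14.** The family ℬ is a (W, ½(K/3)^{1−1/p})-trap.

**Proof.** Set B = b(mK)^{1/p}.

*Condition 1.* We have √m ≥ 3Kτ and √N = b/3. Hence, for all i ≤ N,

R_i ≤ τKb + √(mN) ≤ (2/3)·b√m.  (1)

Let P ∈ ℬ be an (s,t)-path, and let (0,z) be its node in layer 0. Let J consist of the 3m dimensions (j, A) in which A is the arc containing z_j or one of the two neighbouring arcs.

Fix i < N, and let y be the displacement of P up to layer i. By (1), at most 4m/9 indices j have |y_j| ≥ b. For every other j, the point z_j + y_j lies in one of the three arcs above. So the edge of P that leaves layer i has total cost at least m/2 in the dimensions of J. Summing over i and applying Property 1 gives

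‖ℓ(P)‖_p ≥ (3m)^{1/p−1}·Nm/2 = ½(K/3)^{1−1/p}·B.

*Condition 2.* For z ∈ ℤ_N^m and σ ∈ {−1,1}^m, the *straight path* of (z,σ) is the (s,t)-path through the nodes (i, z + iσ). For each j, the points z_j + iσ_j with 0 ≤ i < N run through ℤ_N exactly once. The load of a straight path is therefore b in each of the mK dimensions, and its cost is B.

Fix a W-assignment and a node v in a layer i < N. By Lemma 3, the edge leaving v in direction σ is safe unless

⟨y(P), σ⟩ > τ‖y(P)‖₂ for some P ∈ L(v).

By Proposition 2 and a union bound, the fraction of directions that are unsafe at v is at most W·exp(−τ²/2) = 1/(2N).

Now choose z and σ independently and uniformly. For each fixed i, the map (z,σ) ↦ (z + iσ, σ) is a bijection. So, conditioned on the node that the straight path visits in layer i, its direction is still uniform. Its edge leaving layer i is thus unsafe with probability at most 1/(2N). The edges leaving s and those entering t are always safe. By a union bound over the N layers, at least half of all straight paths use only safe edges. ◀

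The main result follows by choosing K as large as the number of dimensions allows.

▶ **Theorem 15.** Let K ≥ 3 be an integer with d ≥ 19K³ ln(18WK²). Then every W-label algorithm has ratio at least ½(K/3)^{1−1/p}, even on acyclic graphs with 2^{O(d)} nodes and cost vectors in {0,1}^d. In particular, for all d, p, and W, its ratio is

Ω((d/log(dW))^{(1−1/p)/3}),

where the hidden constant is absolute.

**Proof.** Since m = ⌈18K² ln(18WK²)⌉, we have mK ≤ d. Pad the cost vectors with zeros and apply Lemmas 8 and 14. The host has 2 + (N+1)N^m nodes, and N^m ≤ (9K²)^{d/K} = 2^{O(d)}.

For the last claim, take K = ⌊(d/(19 ln(18Wd²)))^{1/3}⌋. If K < 3, the claim holds because every ratio is at least 1. ◀

▶ **Corollary 16.** As d → ∞, the following hold for W-label algorithms. For fixed p > 1, a constant ratio requires W = 2^{Ω(d)}. For 2 ≤ p ≤ ∞, ratio O(min{p, log d}) requires W = 2^{Ω(d/min{p, log d}³)}.

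**Proof.** Suppose that the ratio is at most α, and put K = ⌊3(2α)^{1+1/(p−1)}⌋ + 1. Then ½(K/3)^{1−1/p} > α, so the hypothesis of Theorem 15 fails. That is,

W > exp(d/(19K³))/(18K²).

In the first case, K is a constant. In the second, α = O(p) and p ≥ 2 give (2α)^{1/(p−1)} = O(1), so K = O(min{p, log d}). ◀

## 6 An Approximability Result

It remains to show that the exponential bound in Corollary 16 is nearly tight. Rounding the labels at every node would accumulate an error that grows with the length of the path. We avoid this with scores whose increase along a path is bounded by a linear function of its load.

Fix ε ∈ (0,1], and let M = ⌈100d⁴/ε²⌉ and γ = 1/M. For each *scale* ρ ∈ {2^i : i ∈ ℤ}, define

Γ_ρ = {ργ⁴, 2ργ⁴, …, 2ρ}^d  and  Λ = {γ, 2γ, …, 1}^d.

For q ∈ Γ_ρ and λ ∈ Λ, the *(q,λ)-score* of a path P is ⟨λ, (ℓ(P) − q)⁺⟩. Appending an edge e raises this score by at most ⟨λ, c_e⟩.

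```
Algorithm 1 (G, d, s, t, p, ε)
1: for each node v, in topological order, do
2:     L(v) ← ∅
3:     if v has a candidate then
4:         add to L(v) a candidate P minimizing ‖ℓ(P)‖₁;  D(v) ← ‖ℓ(P)‖₁
5:         for each scale ρ with D(v) ≤ ρ < M⁴·D(v), q ∈ Γ_ρ and λ ∈ Λ do
6:             add to L(v) a candidate of minimum (q,λ)-score
7: return a path of minimum cost in L(t)
```

Line 5 involves at most 4 log₂ M + 1 scales. Each node thus receives at most 1 + (4 log₂ M + 1)(2M⁵)^d = (d/ε)^{O(d)} labels.

▶ **Lemma 17.** On every acyclic instance, Algorithm 1 returns a path whose cost is at most 1 + ε times the optimum.

**Proof.** By induction, D(v) is the distance from s to v under the weights ‖c_e‖₁. Let P\* be an optimal path. If its load is zero, then D(t) = 0 and we are done. Otherwise, take the scale ρ with ρ/2 < ‖ℓ(P\*)‖₁ ≤ ρ. We measure all costs in units of ρ, so that ρ = 1.

Each node v of P\* has D(v) ≤ 1. We claim that L(v) contains a candidate of minimum (q,λ)-score for all q ∈ Γ₁ and λ ∈ Λ. If D(v) > γ⁴, line 6 ensures this. Otherwise, the label from line 4 has score zero. This yields the following.

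(∗) Suppose that the first node of a subpath of P\* with load o has a label of (q,λ)-score zero. Then its last node has a label of (q,λ)-score at most ⟨λ, o⟩.

Cut P\* into pieces as follows. Take the longest initial segment, possibly empty, whose load has 1-norm at most γ³, and call it a *light* piece. Take the next edge, if any, as a piece of its own, and repeat. A light piece and the following edge together have 1-norm more than γ³, so there are at most 3M³ pieces.

Let a_k be the load of the first k pieces. We show by induction that the node reached after these pieces has a label whose load x_k satisfies

‖r_k‖₂ ≤ 2√(γ‖a_k‖₁) + kγ⁴√d,  where r_k = (x_k − a_k)⁺.  (2)

The right-hand side is always at most 2√γ + 3γ√d ≤ 3√γ ≤ 0.3ε/d². For k = 0, the empty path satisfies (2). Assume (2) for k, and let o be the load of the next piece.

*The piece is a single edge.* We have x_k + o ≤ a_{k+1} + r_k ≤ 2·**1**. Let q be the least vector of Γ₁ with q ≥ x_k + o. The head of the edge has a candidate of score zero for this q, and hence a label with load x_{k+1} ≤ q ≤ x_k + o + γ⁴**1**. So r_{k+1} ≤ r_k + γ⁴**1**, and (2) follows.

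*The piece is light.* Let q be the least vector of Γ₁ with q ≥ x_k, and let λ be the least vector of Λ with λ ≥ r_k. By (∗), the last node of the piece has a label with load x_{k+1} such that h = (x_{k+1} − q)⁺ satisfies ⟨λ, h⟩ ≤ ⟨λ, o⟩. Therefore

⟨r_k, h⟩ ≤ ⟨λ, h⟩ ≤ ⟨λ, o⟩ ≤ ⟨r_k, o⟩ + γ‖o‖₁.

Also ‖h‖₁ ≤ ‖o‖₁/γ, because γ**1** ≤ λ ≤ **1**. Since h and o are nonnegative and ‖o‖₁ ≤ γ³, we get

‖h − o‖₂² ≤ ‖h‖₁² + ‖o‖₁² ≤ 2‖o‖₁²/γ² ≤ 2γ‖o‖₁.

These two estimates give ‖r_k + h − o‖₂² ≤ ‖r_k‖₂² + 4γ‖o‖₁. Moreover, x_{k+1} ≤ q + h ≤ a_k + r_k + γ⁴**1** + h. Hence

‖r_{k+1}‖₂ ≤ √(‖r_k‖₂² + 4γ‖o‖₁) + γ⁴√d.

Now (2) follows for k + 1, because √((X+Y)² + Z) ≤ √(X² + Z) + Y for X, Y, Z ≥ 0.

After the last piece, t has a label with load at most ℓ(P\*) + r, where ‖r‖_p ≤ √d·‖r‖₂ ≤ 0.3ε/d. By Property 1, ‖ℓ(P\*)‖_p ≥ 1/(2d). This label therefore costs at most (1 + ε)‖ℓ(P\*)‖_p. ◀

The lemma and the count of labels above give our last statement.

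▶ **Theorem 18.** For every ε ∈ (0,1] and p ∈ [1, ∞], there is a W-label algorithm with W = (d/ε)^{O(d)} whose ratio on acyclic graphs is at most 1 + ε. The value of W depends neither on the size of the graph nor on the costs.
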